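# Sharp Self-Adaptive Step Size Thresholds for Split Variational Inclusions with Fixed and Varying Sweeps of Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a split variational inclusion and a finite system of monotone equilibrium problems which have a common solution in a Hilbert space. The self-adaptive method of Tang and Cho applies one equilibrium resolvent per iteration. We determine how large its step size parameter $\rho$ can be when a sweep of $m$ resolvents is applied instead, each problem being visited at bounded intervals. For undamped sweeps, the convergence threshold is $2+2/m$ if the sweep is fixed. It is $4(\sqrt{m^2-m+1}-m+1)$, which is smaller for $m\ge2$, if the sweep may change between iterations. The gap disappears when the first monotone operator is a subdifferential. Below the thresholds we prove weak convergence of the Mann form and strong convergence of the anchored forms, although Fejér monotonicity can fail for every $\rho>2$. Above them, the unanchored iteration has divergent or periodic orbits in finite dimensions.

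## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H_1$. A bifunction $\phi:C\times C\to\mathbb R$ defines the *equilibrium problem* of Blum and Oettli [1], whose solution set is
$$\mathrm{EP}(\phi)=\{x\in C:\phi(x,y)\ge0\text{ for all }y\in C\}.$$
A system of such problems is usually treated by applying the resolvents of the bifunctions, either all of them or a block of them in each iteration (see Combettes and Hirstoaga [2]).

Next, let $H_2$ be another real Hilbert space, $A:H_1\to H_2$ be bounded and linear, and $B_1,B_2$ be maximal monotone operators on $H_1,H_2$. The *split variational inclusion problem* (Moudafi [3], Byrne et al. [4]) asks for a zero of $B_1$ whose image under $A$ is a zero of $B_2$. Given bifunctions $\phi_i:C_i\times C_i\to\mathbb R$, $1\le i\le N$, we look for a point of
$$\Gamma=\Big\{x\in\bigcap_{i=1}^N\mathrm{EP}(\phi_i):\ 0\in B_1x,\ 0\in B_2(Ax)\Big\}.$$

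Fix $\lambda>0$, write $J^B_\lambda=(I+\lambda B)^{-1}$ and $J=J_\lambda^{B_1}$, and put
$$F=A^*(I-J_\lambda^{B_2})A,\quad G=I-J,\quad f(y)=\tfrac12\|(I-J_\lambda^{B_2})Ay\|^2,\quad g(y)=\tfrac12\|G(y)\|^2 .$$
López et al. [5] introduced a step size for split feasibility problems which does not use $\|A\|$. Moudafi and Thakur [6] adapted it to proximal split problems, in the form
$$\gamma_n=\rho_n\,\frac{f(y_n)+g(y_n)}{\|F(y_n)\|^2+\|G(y_n)\|^2},\tag{1}$$
and with the first proximal parameter tied to the step size. Their theorem assumes $\varepsilon\le\rho_n\le 4f(y_n)/(f(y_n)+g(y_n))-\varepsilon$. This condition depends on the iterates and cannot be met if $f(y_n)=0<g(y_n)$. For strongly convergent variants, see [7,8].

Tang and Cho [9] kept $\lambda$ fixed, placed one equilibrium resolvent before the step $y_n\mapsto J(y_n-\gamma_nF(y_n))$, and stated convergence theorems for $\varepsilon<\rho_n<4-\varepsilon$. A related inertial method is given in [10]. The proofs in [9] use that this step does not increase the distance to a solution. That property can fail for every $\rho>2$ (Remark 2).

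This leads to the following question: *for a system of equilibrium problems, does the admissible range of $\rho$ depend on how many resolvents are applied in one iteration, and on whether they are always the same?*

In an argument based on Fejér monotonicity neither would matter, since no resolvent moves a point away from a solution. We show that both matter. For undamped sweeps of $m$ resolvents, the exact thresholds are as follows.

| Sweep | Threshold | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|---|
| Fixed | $2+2/m$ | 4 | 3 | 2.666… |
| Varying | $4(\sqrt{m^2-m+1}-m+1)$ | 4 | 2.928… | 2.583… |
| Varying, $B_1$ a subdifferential | $2+2/m$ | 4 | 3 | 2.666… |

We also find the first two thresholds when the sweep is damped by a weight $\beta$. The whole interval $(0,4)$ is then admissible if and only if $\beta\ge(m-1)/(2m)$.

To our knowledge, these thresholds have not been studied. The averagedness constant of a composition is due to Ogura and Yamada [11] and is tight by Huang et al. [12], but the step (1) does not define a nonexpansive mapping, so that theory does not apply to the full iteration. Sulaver [13] obtained sharp thresholds for equilibrium and split iterations which concern a different quantity, the decay of the resolvent parameter.

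Our proof replaces the distance to a solution by a family of affine functions, in the spirit of Fitzpatrick's representation of monotone operators [14]. The use of sums of squares of monotonicity inequalities comes from [15,16]. The idea of refuting convergence by interpolating a cycle appears in [17].

Section 2 recalls the tools we need. Section 3 states the algorithm and the main results and proves convergence. Section 4 gives an application, and Section 5 constructs the examples which prove sharpness.

## 2. Preliminaries

A mapping $T$ on a Hilbert space is *firmly nonexpansive* if
$$\|Tx-Tx'\|^2+\|(x-Tx)-(x'-Tx')\|^2\le\|x-x'\|^2\quad\text{for all }x,x'.$$
Resolvents of maximal monotone operators have this property, and $\mathrm{Fix}(J_\lambda^B)=B^{-1}(0)$. Since $G(x)\in\lambda B_1(Jx)$, we have
$$\langle G(x)-G(x'),Jx-Jx'\rangle\ge0.\tag{2}$$
Every monotone set of pairs is contained in the graph of a maximal monotone operator. These facts can be found in [18].

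Each bifunction $\phi=\phi_i$ is assumed to satisfy the following conditions on its nonempty closed convex set $C=C_i$:

- **(A1)** $\phi(x,x)=0$;
- **(A2)** $\phi(x,y)+\phi(y,x)\le0$;
- **(A3)** $\limsup_{t\downarrow0}\phi(tz+(1-t)x,y)\le\phi(x,y)$;
- **(A4)** $\phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 1** (see [2]). *Let $r>0$. For each $x\in H_1$ there is exactly one $T_ix\in C_i$ such that*
$$\phi_i(T_ix,y)+\tfrac1r\langle y-T_ix,T_ix-x\rangle\ge0\quad\text{for all }y\in C_i.$$
*The mapping $T_i$ is firmly nonexpansive and $\mathrm{Fix}(T_i)=\mathrm{EP}(\phi_i)$.*

In particular, $\Gamma$ is closed and convex. If $\phi_i=0$, then $T_i$ is the metric projection $P_{C_i}$.

**Lemma 2** (see [18]). *If $T$ is nonexpansive, $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $Tx=x$.*

## 3. The Main Results

From now on, $r>0$ is fixed and $\Gamma\ne\emptyset$.

### 3.1. The Iterative Algorithm

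**Algorithm 1.** *Choose $m\ge1$ and $x_0,w\in H_1$.*

*Iterative Step: Given $x_n$ and a sweep $I_n\in\{1,\dots,N\}^m$, compute*
$$\begin{aligned}
&z_n^0=x_n,\qquad z_n^k=T_{I_n(k)}z_n^{k-1}\quad(1\le k\le m),\\
&y_n=\beta_nx_n+(1-\beta_n)z_n^m,\\
&p_n=J(y_n-\gamma_nF(y_n)),\\
&x_{n+1}=(1-\alpha_n-\tau_n)x_n+\alpha_np_n+\tau_nw,
\end{aligned}$$
*where $\gamma_n$ is given by (1), and $\gamma_n=0$ if the denominator in (1) vanishes.*

For $N=m=1$, the three algorithms of [9] correspond to $\tau_n=0$, to $\alpha_n+\tau_n=1$ with $w=x_0$, and to $w=0$. We assume:

- **(C1)** $\alpha_n\ge\underline\alpha>0$, $\ \tau_n\ge0$, $\ \alpha_n+\tau_n\le1$, $\ 0\le\beta\le\beta_n\le\bar\beta<1$ and $0<\underline\rho\le\rho_n\le\bar\rho$.
- **(C2)** For some $s\ge1$, every index $1,\dots,N$ occurs in any $s$ consecutive sweeps.

Define
$$\nu_0=\frac{1+m\beta}{m(1-\beta)},\qquad\bar\nu=\min\{1,\nu_0\},$$
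$$\rho_{\rm fix}(\nu)=2+2\nu,\qquad\rho_{\rm var}(\nu)=\frac4{1-\nu+\sqrt{1-\nu+\nu^2}}.$$
The number $\kappa=\rho_{\rm var}(\nu)/4$ is the positive root of
$$2\kappa-1=\nu\kappa(2-\kappa).\tag{3}$$
Hence $2<\rho_{\rm var}(\nu)<\rho_{\rm fix}(\nu)<4$ for $0<\nu<1$, and both functions equal $4$ at $\nu=1$. We treat three cases.

- **Case I.** The sweeps are arbitrary and $\bar\rho<\rho_{\rm var}(\bar\nu)$.
- **Case II.** $I_n$ does not depend on $n$, $\beta_n\equiv\beta$ and $\bar\rho<\rho_{\rm fix}(\bar\nu)$.
- **Case III.** The sweeps are arbitrary, $B_1=\partial h$ with $h$ proper, convex and lower semicontinuous, and $\bar\rho<\rho_{\rm fix}(\min\{\nu_0,\frac12\})$.

For $\beta=0$ we have $\nu_0=1/m$, which gives the table in Section 1. Its entry for $m=1$ in the last row is covered by Case I.

### 3.2. Basic Estimates

Assume (C1), (C2) and one of the three cases. By continuity, we can fix $\nu\in(0,\bar\nu)$, with $\nu\le\frac12$ in Case III, such that $\bar\rho<4\kappa$, where
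$$\kappa=\tfrac14\rho_{\rm var}(\nu)\ \text{ in Case I},\qquad\kappa=\tfrac12(1+\nu)\ \text{ in Cases II and III}.$$
Put $\sigma=1-\kappa\in(0,\frac12)$ and
$$d_n=\gamma_nF(y_n),\quad u_n=y_n-d_n,\quad a_n=G(u_n),\quad q_n=Jy_n,\quad v_n=G(y_n),\quad e_n=q_n-p_n .$$
Thus $u_n=p_n+a_n$, $y_n=q_n+v_n$ and $d_n=(v_n-a_n)+e_n$. The residual of the $n$th iteration is
$$\Delta_n=\sum_{k=1}^m\|z_n^k-z_n^{k-1}\|^2+\|d_n\|^2+f(y_n)+g(y_n).$$
Let $S_n=\beta_nI+(1-\beta_n)T_{I_n(m)}\cdots T_{I_n(1)}$, so that $y_n=S_nx_n$. The first lemma is a form of the usual estimate for compositions [11].

**Lemma 3.** *Let $z^k$ and $z'^k$ be the points obtained by applying the sweep $I_n$ to $x$ and $x'$. Put $b_k=(z^{k-1}-z^k)-(z'^{k-1}-z'^k)$ and $c_0=(1-\nu/\nu_0)(1-\bar\beta)$. Then*
$$\|S_nx-S_nx'\|^2+\nu\|(x-S_nx)-(x'-S_nx')\|^2+c_0\sum_k\|b_k\|^2\le\|x-x'\|^2 .$$

**Proof.** By firm nonexpansiveness and the identity for the squared norm of a convex combination, $\|x-x'\|^2-\|S_nx-S_nx'\|^2$ is at least
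$$\Theta=(1-\beta_n)\sum_k\|b_k\|^2+\beta_n(1-\beta_n)\Big\|\sum_kb_k\Big\|^2 .$$
We have $(x-S_nx)-(x'-S_nx')=(1-\beta_n)\sum_kb_k$. Since $\|\sum_kb_k\|^2\le m\sum_k\|b_k\|^2$ and $\beta_n\ge\beta$, we get $\Theta\ge\nu_0\|(1-\beta_n)\sum_kb_k\|^2$. Also $\Theta\ge(1-\bar\beta)\sum_k\|b_k\|^2$. Combine these bounds with the weights $\nu/\nu_0$ and $1-\nu/\nu_0$. $\square$

**Lemma 4.** *There is $c>0$, depending only on the parameters and on $\|A\|$, such that, for all $z\in\Gamma$, $\mu\in[1,1/\kappa]$ and $n\ge0$,*
$$\|p_n-z\|^2+c\Delta_n\le\|x_n-z\|^2-\nu\|x_n-y_n\|^2-\|a_n\|^2-(\mu-1)\|d_n\|^2+\mu\kappa^2\|v_n\|^2 .$$

**Proof.** We omit the index $n$ and evaluate $f,g,F$ at $y$. Since $I-J_\lambda^{B_2}$ is firmly nonexpansive and vanishes at $Az$, we have $\langle F,y-z\rangle\ge2f$. In particular, $f=g=0$ if the denominator in (1) vanishes. So we always have $\gamma(\|F\|^2+\|v\|^2)=\rho(f+\frac12\|v\|^2)$, and multiplication by $\gamma$ gives
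$$\|d\|^2=\rho\gamma f+\gamma\Big(\frac\rho2-\gamma\Big)\|v\|^2\le\rho\gamma f+\frac{\rho^2}{16}\|v\|^2 .$$
With $\vartheta=\bar\rho/(4\kappa)<1$ and $\Psi=4\gamma f+\mu\kappa^2\|v\|^2$, this yields $\mu\|d\|^2\le\vartheta\Psi$. Therefore
$$\begin{aligned}
\|u-z\|^2&\le\|y-z\|^2-4\gamma f+\|d\|^2\\
&\le\|y-z\|^2-(\mu-1)\|d\|^2+\mu\kappa^2\|v\|^2-(1-\vartheta)\Psi .
\end{aligned}$$
If $f>0$, then $\gamma\ge\underline\rho/(2\max\{1,\|A\|^2\})$, because $\|F\|^2\le2\|A\|^2f$. Hence $\Psi$ is at least a fixed positive multiple of $\|d\|^2+f+g$. It remains to use $\|p-z\|^2\le\|u-z\|^2-\|a\|^2$ and Lemma 3 with $x'=z$. $\square$

The last term in Lemma 4 has the wrong sign and must be compensated by other iterations. To do this, put
$$\omega_n=\begin{cases}0&\text{in Case I},\\ \dfrac{\nu\sigma}\kappa\|q_n-x_n\|^2&\text{in Case II},\\ 2\nu\tilde h(q_n)&\text{in Case III},\end{cases}$$
where $\tilde h=\lambda(h-\min h)$. For $z\in\Gamma$ and $\xi\in H_1$, define
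$$\begin{aligned}
\ell_n(\xi)&=\omega_n+\nu\|v_n\|^2-\nu\|y_n-\xi\|^2-(1-\nu)\|x_n-\xi\|^2,\\
L_n(\xi)&=\|\xi-z\|^2+\ell_n(\xi),\qquad E_n=L_n(x_n).
\end{aligned}$$
The quadratic terms in $\xi$ cancel. So $L_n$ is affine, with gradient $2(\hat x_n-z)$, where $\hat x_n=\nu y_n+(1-\nu)x_n$. The next lemma is the main estimate of the paper.

**Lemma 5.** *For all $z\in\Gamma$, $n,j\ge0$ and $\xi\in H_1$:*

1. $\|p_j-z\|^2\le E_j-c\Delta_j$;
2. $L_n(p_j)\le E_j-c\Delta_j$;
3. $L_n(\xi)\le2\langle\hat x_n-z,\xi-z\rangle$.

**Proof.** Take $\mu=1+(1-\nu)\sigma/\kappa$ in Case I and $\mu=1/\kappa$ in the other cases. Lemma 4 says that $\|p_j-z\|^2+K_j\le E_j-c\Delta_j$, where
$$K_j=\omega_j+(\nu-\mu\kappa^2)\|v_j\|^2+\|a_j\|^2+(\mu-1)\|d_j\|^2 .$$
So the first two assertions follow from
$$K_j\ge0\quad\text{and}\quad K_j\ge\ell_n(p_j).\tag{4}$$

Put $\psi=a_j-\sigma v_j$, $\chi=q_n-p_j$ and $\zeta=x_n-p_j$. Then
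$$\ell_n(p_j)=\omega_n-2\nu\langle v_n,\chi\rangle-\nu\|\chi\|^2-(1-\nu)\|\zeta\|^2,\tag{5}$$
and (2) gives
$$\langle v_j-a_j,e_j\rangle\ge0,\qquad\langle v_n-a_j,\chi\rangle\ge0.\tag{6}$$
The first inequality implies $\|d_j\|^2\ge\|v_j-a_j\|^2+\|e_j\|^2$. Completing the square in $a_j$, we obtain
$$\|a_j\|^2+\frac\sigma\kappa\|d_j\|^2\ge\sigma\|v_j\|^2+\frac1\kappa\|\psi\|^2+\frac\sigma\kappa\|e_j\|^2.\tag{7}$$

**Case I.** Using (7) with the weight $1-\nu$, we get
$$K_j\ge\nu\|a_j\|^2+\big(\nu+(1-\nu)\sigma^2-\kappa^2\big)\|v_j\|^2=\nu\|a_j\|^2,$$
since the coefficient of $\|v_j\|^2$ vanishes by (3). By (5) and (6),
$$\ell_n(p_j)\le-2\nu\langle a_j,\chi\rangle-\nu\|\chi\|^2\le\nu\|a_j\|^2 .$$
This proves (4) in Case I.

In the remaining cases $\kappa-\sigma=\nu$, and so (7) gives
$$K_j\ge\omega_j+\frac1\kappa\|\psi\|^2+\frac\sigma\kappa\|e_j\|^2\ge0.\tag{8}$$

**Case II.** Put $D=v_n-v_j$ and $W=(q_n-x_n)-(q_j-x_j)$. From $\kappa v_n=(v_n-a_j)+\psi-\sigma D$ and (6), we have
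$$-2\nu\langle v_n,\chi\rangle\le\frac1\kappa\|\psi\|^2+\frac{\nu^2}\kappa\|\chi\|^2+\frac{2\nu\sigma}\kappa\langle D,\chi\rangle .$$
Since $q_n-x_n=\chi-\zeta$, we also have
$$\omega_n-\omega_j=\frac{\nu\sigma}\kappa\big(2\langle\chi-\zeta,W\rangle-\|W\|^2\big).$$
Moreover, $\nu-\nu^2/\kappa=\nu\sigma/\kappa$ and $1-\nu=(1+\nu)\sigma/\kappa$. Thus (5) and (8) give $K_j-\ell_n(p_j)\ge(\sigma/\kappa)X$, where
$$X=\|e_j\|^2+\nu\|\chi\|^2-2\nu\langle D,\chi\rangle+(1+\nu)\|\zeta\|^2-2\nu\langle\chi-\zeta,W\rangle+\nu\|W\|^2 .$$

Now we use $S_n=S_j$. With $Q=q_n-q_j=\chi-e_j$, we have $x_n-x_j=Q-W$ and $y_n-y_j=Q+D$. Also $\langle Q,D\rangle\ge0$ by (2). Hence Lemma 3, applied to $x_n$ and $x_j$, implies
$$Y:=\|Q\|^2+\|D\|^2+\nu\|D+W\|^2-\|Q-W\|^2\le0 .$$
In expanded form,
$$Y=(1+\nu)\|D\|^2+2\nu\langle D,W\rangle-(1-\nu)\|W\|^2+2\langle\chi-e_j,W\rangle .$$
Let $t=\nu/(1+\nu)$, so that $\nu-t=\nu t$. Comparing coefficients, we find
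$$X+tY=\|e_j-tW\|^2+\nu\|D-\chi+tW\|^2+(1+\nu)\|\zeta+tW\|^2 .$$
Therefore $X\ge0$, and (4) holds.

**Case III.** We have $v_n\in\partial\tilde h(q_n)$ and $a_j\in\partial\tilde h(p_j)$. By (5) and the two subgradient inequalities,
$$\ell_n(p_j)\le2\nu\tilde h(p_j)\le\omega_j-2\nu\langle a_j,e_j\rangle .$$
From $\kappa a_j=\psi+\sigma(v_j-a_j)$ and (6), we get
$$-2\nu\langle a_j,e_j\rangle\le-\frac{2\nu}\kappa\langle\psi,e_j\rangle\le\frac1\kappa\|\psi\|^2+\frac{\nu^2}\kappa\|e_j\|^2 .$$
As $\nu\le\frac12$, we have $\nu^2\le(1-\nu)/2=\sigma$. Now (4) follows from (8).

Finally, the proof of (4) did not use that the iterations $n$ and $j$ belong to the same orbit. It therefore applies with $x_j=y_j=u_j=q_j=p_j=z$, in which case $K_j=0$. This gives $L_n(z)=\ell_n(z)\le0$. The third assertion follows because $L_n$ is affine. $\square$

Put $\delta_n=1-\alpha_n-\tau_n\le1-\underline\alpha$. Starting from $\pi_0=1$ and $\theta_0=V_0=0$, define
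$$\pi_{n+1}=\delta_n\pi_n,\qquad\theta_{n+1}=\delta_n\theta_n+\tau_n,\qquad V_{n+1}=\delta_nV_n+\alpha_n(E_n-c\Delta_n).\tag{9}$$

**Lemma 6.** *Let $z\in\Gamma$ and $R=\max\{\|x_0-z\|,\|w-z\|\}$. Then $\|x_n-z\|\le2R$, $V_n\ge0$ and*
$$E_n\le V_n+4R^2\pi_n+2\theta_n\langle\hat x_n-z,w-z\rangle,\tag{10}$$
$$\|x_n-z\|^2\le V_n+R^2(\pi_n+\theta_n).\tag{11}$$

**Proof.** By induction, $x_n$ is a convex combination
$$x_n=\pi_nx_0+\theta_nw+\sum_{j<n}t_{nj}p_j,$$
and $V_n=\sum_{j<n}t_{nj}(E_j-c\Delta_j)$ with the same weights. Lemma 5(1) gives $V_n\ge0$ and (11).

Suppose that $E_j\le4R^2$ for all $j<n$. Then $\|p_j-z\|\le2R$ for $j<n$, and so $\|\hat x_n-z\|\le\|x_n-z\|\le2R$. By Lemma 5(2) and (3), the affine function $L_n$ is at most $4R^2$ at $x_0$, at $w$ and at each $p_j$ with $j<n$. Hence $E_n\le4R^2$, and these bounds hold for all $n$. Applying $L_n$ to the convex combination and using Lemma 5 once more, we obtain (10). $\square$

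For $n\ge s$, put $\tilde\Delta_n=\Delta_{n-s+1}+\dots+\Delta_n$.

**Lemma 7.** *If $\tau_n\to0$, $n_k\to\infty$, $\tilde\Delta_{n_k}\to0$ and $x_{n_k}\rightharpoonup\bar x$, then $\bar x\in\Gamma$.*

**Proof.** We have
$$\|x_{i+1}-x_i\|\le\|x_i-y_i\|+\|v_i\|+\|d_i\|+\tau_i\|w-x_i\|.$$
Hence all points $z_i^l$ and $y_i$ with $n_k-s<i\le n_k$ are at distance $o(1)$ from $x_{n_k}$. By (C2), each of $T_1,\dots,T_N$ is applied to one of these points and moves it by $o(1)$. Since these mappings are nonexpansive, each of them moves $x_{n_k}$ by $o(1)$. Likewise, $x_{n_k}-Jx_{n_k}\to0$ and $(I-J_\lambda^{B_2})Ax_{n_k}\to0$. As $Ax_{n_k}\rightharpoonup A\bar x$, Lemma 2 gives $\bar x\in\Gamma$. $\square$

### 3.3. Weak Convergence Analysis

**Theorem 1.** *Assume (A1)–(A4), $\Gamma\neq\emptyset$, (C1), (C2) and one of Cases I–III. If $\tau_n\equiv0$, then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point of $\Gamma$, and*
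$$\sum_{n\ge0}\Delta_n\le\frac{4}{c\,\underline\alpha}\,\mathrm{dist}(x_0,\Gamma)^2 .$$

**Proof.** The point $w$ plays no role, so we take $w=x_0$. Fix $z\in\Gamma$ and put $U_n=V_n+4R^2\pi_n\ge0$. By (10) we have $E_n\le U_n$, and (9) gives
$$U_n-U_{n+1}=\alpha_n(U_n-E_n+c\Delta_n)\ge0,\qquad U_0=4\|x_0-z\|^2 .$$
Summation proves the bound on $\sum_n\Delta_n$. It also shows that $\{U_n\}$ converges and that $U_n-E_n\to0$. Thus $E_n=\|x_n-z\|^2+\ell_n(x_n)$ converges for every $z\in\Gamma$.

By Lemmas 6 and 7, the sequence $\{x_n\}$ is bounded and its weak cluster points lie in $\Gamma$. Let $z,z'$ be two of them. Since $\ell_n$ does not depend on $z$, the difference $\|x_n-z\|^2-\|x_n-z'\|^2$ converges, and so does $\langle x_n,z-z'\rangle$. Passing to the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. $\square$

### 3.4. Strong Convergence Analysis

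**Theorem 2.** *Assume (A1)–(A4), $\Gamma\neq\emptyset$, (C1), (C2) and one of Cases I–III. If $\tau_n\to0$ and $\sum_n\tau_n=\infty$, then the sequence $\{x_n\}$ of Algorithm 1 converges strongly to $P_\Gamma w$.*

**Proof.** Let $z=P_\Gamma w$ and $\varepsilon>0$. Since $\delta_n\le1-\underline\alpha$, we have $\pi_n\to0$ and $\theta_n\to0$.

**Step 1.** There is $K>0$ such that, for all large $n$,
$$2\langle\hat x_n-z,w-z\rangle\le\varepsilon+K\tilde\Delta_n .$$
Otherwise, the left side exceeds $\varepsilon+k\tilde\Delta_{n_k}$ along some sequence $n_k\to\infty$. The left side is bounded, so $\tilde\Delta_{n_k}\to0$ and $\hat x_{n_k}-x_{n_k}\to0$. By Lemma 7, a further subsequence converges weakly to some $\bar x\in\Gamma$. Then $2\langle\bar x-z,w-z\rangle\ge\varepsilon$, which contradicts $z=P_\Gamma w$.

**Step 2.** Put $U_n=V_n+4R^2\pi_n+\varepsilon\theta_n$. By (10) and Step 1, we have $E_n\le U_n+K\theta_n\tilde\Delta_n$ for large $n$. Hence (9) gives
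$$U_{n+1}\le(1-\tau_n)U_n+\varepsilon\tau_n-c\underline\alpha\Delta_n+K\theta_n\tilde\Delta_n .$$
The numbers $Z_n=\sum_{i=1}^{s-1}(s-i)\Delta_{n-i}$ satisfy $Z_{n+1}-Z_n=s\Delta_n-\tilde\Delta_n$ and $0\le Z_n\le s\tilde\Delta_n$. With $c_1=c\underline\alpha/s$ and $\tilde U_n=U_n+c_1Z_n$, we get
$$\tilde U_{n+1}-\varepsilon\le(1-\tau_n)(\tilde U_n-\varepsilon)+(K\theta_n+c_1s\tau_n-c_1)\tilde\Delta_n .$$
The last term is nonpositive for large $n$. As $\sum_n\tau_n=\infty$, it follows that $\limsup_nV_n\le\limsup_n\tilde U_n\le\varepsilon$. Since $\varepsilon$ is arbitrary, $V_n\to0$, and (11) gives $x_n\to z$. $\square$

**Remark 1.** For $N=m=1$, Case I allows any $\bar\rho<4$. So Theorems 1 and 2 supply proofs of Theorems 1–3 of [9] under the additional assumption $\sup_n\beta_n<1$.

### 3.5. Sharpness of the Thresholds

**Theorem 3.** *Let $m\ge1$ and $\beta\in[0,1)$. Consider Algorithm 1 with $\alpha_n\equiv1$, $\tau_n\equiv0$, $\beta_n\equiv\beta$ and $\rho_n\equiv\rho$.*

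1. *If $\rho>\rho_{\rm fix}(\bar\nu)$, then there are a problem in dimension at most two with $B_1$ a subdifferential, a fixed sweep and a starting point for which $\|x_n\|\to\infty$.*
2. *If $\nu_0<1$ and $\rho>\rho_{\rm var}(\nu_0)$, then there are a finite-dimensional problem, a periodic sequence of sweeps and a starting point for which $\{x_n\}$ is periodic and not constant.*

*In both cases (A1)–(A4) and (C2) hold, and $0\in\Gamma$.*

The proof is given in Section 5. Since $\rho_{\rm var}(1)=\rho_{\rm fix}(1)$, the bounds of Cases I and II in Theorem 1 are optimal for all $m$ and $\beta$. The bound of Case III is optimal whenever $\nu_0\le\frac12$. Solving $\nu_0\ge1$ for $\beta$ gives the following rule.

**Corollary 1.** *The iteration of Theorem 3 converges weakly for every $\rho\in(0,4)$, on all problems with (A1)–(A4), (C2) and $\Gamma\ne\emptyset$, if and only if $\beta\ge(m-1)/(2m)$. In particular, $\beta=\frac12$ is sufficient for sweeps of every length.*

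## 4. Applications to Fixed Points and Split Convex Optimization Problems

Let $\mathcal T_i:C_i\to C_i$, $1\le i\le N$, be continuous and pseudo-contractive, which means that $I-\mathcal T_i$ is monotone. Let $h$ and $l$ be proper, convex and lower semicontinuous functions on $H_1$ and $H_2$. Put
$$\Gamma_0=\Big\{x\in\bigcap_{i=1}^N\mathrm{Fix}(\mathcal T_i):\ x\in\operatorname{argmin}h,\ Ax\in\operatorname{argmin}l\Big\}.$$
For this problem, changing the sweep does not reduce the threshold.

**Theorem 4.** *Let $\Gamma_0\ne\emptyset$. Apply Algorithm 1 with $\phi_i(x,y)=\langle x-\mathcal T_ix,y-x\rangle$, $B_1=\partial h$ and $B_2=\partial l$. Assume (C1), (C2) and $\bar\rho<2+2/m$. If $\tau_n\equiv0$, then $\{x_n\}$ converges weakly to a point of $\Gamma_0$. If $\tau_n\to0$ and $\sum_n\tau_n=\infty$, then $x_n\to P_{\Gamma_0}w$.*

**Proof.** The bifunctions satisfy (A1)–(A4), and the choice $y=\mathcal T_ix$ shows that $\mathrm{EP}(\phi_i)=\mathrm{Fix}(\mathcal T_i)$. Thus $\Gamma=\Gamma_0$. Since $\nu_0\ge1/m$, Case I holds if $m=1$ and Case III holds if $m\ge2$. Apply Theorems 1 and 2. $\square$

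## 5. Examples

The two constructions below prove Theorem 3. All bifunctions are zero, so that $T_i=P_{C_i}$.

### 5.1. Divergence for a Fixed Sweep

Let $H_2=\mathbb R$ and let $B_2$ be the normal cone of $\{0\}$, so that $J_\lambda^{B_2}=0$.

If $\nu_0>1$, then $\rho>4$. Take $H_1=C_1=\mathbb R$, $N=1$, $B_1=0$ and $A=I$. Then $x_{n+1}=(1-\rho/2)x_n$, which diverges for $x_0\ne0$.

Now let $\nu_0\le1$ and $\rho>2+2\nu_0$. Take $H_1=\mathbb R^2$ and let $B_1$ be the normal cone of the horizontal axis. For small $\vartheta>0$, let $C_k$ be the line through the origin at the angle $k\vartheta/m$, $1\le k\le m$. The sweep $(1,\dots,m)$, followed by the damping, maps $x_0=(1,0)$ to
$$y=(\eta_1,\eta_2)=\beta(1,0)+(1-\beta)\cos^m(\vartheta/m)\,(\cos\vartheta,\sin\vartheta).$$
For $0<\varepsilon<1$, define a unit vector $b$ and the operator $A$ by
$$b=\frac{\varepsilon(\eta_1,\eta_2)+\sqrt{1-\varepsilon^2}\,(-\eta_2,\eta_1)}{\|y\|},\qquad Ax=\Big(\frac{\eta_2}{\varepsilon\|y\|}\Big)^{1/2}\langle b,x\rangle .$$
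Then $F(y)=\eta_2b$, $G(y)=(0,\eta_2)$ and $2f(y)=\varepsilon\eta_2\|y\|$. As $\varepsilon\to0$, we have $\gamma_0\to\rho/4$, and so $p_0=(\varsigma,0)$ with
$$\varsigma\to\eta_1+\frac{\rho\,\eta_2^2}{4\|y\|}.\tag{12}$$
Here $\eta_1=1-\frac12(1-\beta)(1+\frac1m)\vartheta^2+O(\vartheta^4)$ and $\eta_2=(1-\beta)\vartheta+O(\vartheta^3)$. Hence the limit in (12) is
$$1+\tfrac14(1-\beta)^2(\rho-2-2\nu_0)\,\vartheta^2+O(\vartheta^4).$$
Choosing first $\vartheta$ and then $\varepsilon$ small, we get $\varsigma>1$. All the mappings are linear and the step size is invariant under scaling. Therefore $x_n=(\varsigma^n,0)$, which proves Theorem 3(1). $\square$

**Remark 2.** Take instead $N=m=1$, $C_1=\mathbb R^2$ and $x_0=y=(\cos\vartheta,\sin\vartheta)$. The limit in (12) becomes $\cos\vartheta+\frac\rho4\sin^2\vartheta$, which exceeds $1$ if $\rho>2$ and $\vartheta$ is small. Thus $\|x_1\|>\|x_0\|$ for small $\varepsilon$ and $\alpha_0$ close to $1$, although $0\in\Gamma$. In particular, inequality (38) of [9] can fail for every $\rho>2$.

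### 5.2. A Periodic Orbit for Varying Sweeps

Let $\nu_0<1$ and $\rho>\rho_{\rm var}(\nu_0)$. In this subsection we choose $\kappa$ with
$$\tfrac14\rho_{\rm var}(\nu_0)<\kappa<\min\{1,\rho/4\}$$
and put $\sigma=1-\kappa\in(0,\frac12)$. By (3), we have $2\kappa-1>\nu_0(1-\sigma^2)$. So we can fix $\eta\in(\frac12,\kappa)$ with
$$2\eta-1>\nu_0(1-\sigma^2).\tag{13}$$

**Step 1. A closed polygon.** Take $M\ge5$ so large that $\varepsilon=(1+2\sigma)/(M-3)<1-2\sigma$. Indices are taken modulo $M$. Consider the symmetric circulant matrix with entries $c_0=1$, $c_{\pm1}=\sigma$ and $c_k=-\varepsilon$ otherwise. Its rows sum to zero, and its other eigenvalues are
$$1+\varepsilon+2(\sigma+\varepsilon)\cos(2\pi l/M)>0,\qquad1\le l<M.$$
Hence it is the Gram matrix of unit vectors $b_j$ which span $\mathbb R^{M-1}$ and have sum zero.

Define $\xi_j$ by $\xi_{j+1}=\xi_j-\sigma b_j$ and $\sum_j\xi_j=0$. The shift $b_j\mapsto b_{j+1}$ extends to an orthogonal mapping, which sends $\xi_j$ to $\xi_{j+1}$. Thus $\|\xi_j\|$ is constant, and consequently $\langle b_j,\xi_j\rangle=\sigma/2$. We claim that
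$$\langle tb_i-t'b_j,\xi_i-\xi_j\rangle\ge0\quad\text{for all }i,j\text{ and }t,t'\in\{\sigma,1\}.\tag{14}$$
Let $i=j+k$ with $1\le k<M$, and put $\Sigma_k=c_1+\dots+c_k$. The left side of (14) equals $-\sigma(t\Sigma_k+t'\Sigma_{M-k})$. Both sums are at most $\sigma$, and $\Sigma_k+\Sigma_{M-k}=c_k-1\le\sigma-1$. So at most one of them is positive, and
$$t\Sigma_k+t'\Sigma_{M-k}\le\sigma(\Sigma_k+\Sigma_{M-k})+(1-\sigma)\sigma\le0 .$$
This proves (14).

**Step 2. The operator $B_1$.** Let $H_1=H_2=\mathbb R^{M-1}\times\mathbb R$. For large $R$, put $R'=R+\eta/R$ and
$$q_j=(\xi_j,R),\quad v_j=\Big(b_j,-\frac\sigma{2R}\Big),\qquad p_j=(\xi_j,R'),\quad a_j=\Big(\sigma b_j,-\frac{\sigma^2}{2R'}\Big).$$
We have $\langle v_j,q_j\rangle=\langle a_j,p_j\rangle=0$, and the last coordinates contribute a positive amount to $\langle v_i-a_j,q_i-p_j\rangle$. Together with (14), this shows that the pairs $(0,0)$, $(q_j,v_j)$ and $(p_j,a_j)$ form a monotone set. Let $\lambda B_1$ be a maximal monotone extension. With $y_j=q_j+v_j$ and $d_j=y_j-p_j-a_j$, we obtain
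$$G(y_j)=v_j,\qquad J(y_j-d_j)=p_j.\tag{15}$$
The following quantities do not depend on $j$. As $R\to\infty$, direct substitution gives
$$\|v_j\|\to1,\qquad\|d_j\|\to\kappa,\qquad\langle d_j,y_j\rangle\to\kappa-\eta>0,\tag{16}$$
$$\|p_{j-1}\|^2-\|y_j\|^2\to2\eta-1,\qquad\|y_j-p_{j-1}\|^2\to\|b_j-\sigma b_{j-1}\|^2=1-\sigma^2.\tag{17}$$

**Step 3. The equilibrium problems.** Fix $j$, write $p=p_{j-1}$, and define $z$ by $y_j=\beta p+(1-\beta)z$. Then
$$(1-\beta)\Big(\|p\|^2-\|z\|^2-\frac1m\|z-p\|^2\Big)=\|p\|^2-\|y_j\|^2-\nu_0\|y_j-p\|^2 .$$
By (13) and (17), the limits $l_1=\lim(\|p\|^2-\|z\|^2)$ and $l_2=\lim\|z-p\|^2$ exist and satisfy $l_1>l_2/m$. The angle $\vartheta$ between $p$ and $z$ satisfies $R^2\vartheta^2\to l_2$. Hence
$$\frac{\|z\|^2}{\|p\|^2}=1-\frac{l_1+o(1)}{R^2},\qquad\cos^{2m}(\vartheta/m)=1-\frac{l_2/m+o(1)}{R^2}.$$
In view of this and (16), we can fix $R$ so large that
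$$\|z\|<\|p\|\cos^m(\vartheta/m),\qquad\|d_j\|<\tfrac\rho4\|v_j\|,\qquad\langle d_j,y_j\rangle>0 .$$

In the plane spanned by $p$ and $z$, let $z^k$ be the vector of norm $\|p\|^{1-k/m}\|z\|^{k/m}$ at the angle $k\vartheta/m$ from $p$ towards $z$. Then $z^0=p$, $z^m=z$ and $\langle z^{k-1}-z^k,z^k\rangle\ge0$. So the half-space
$$C_{j,k}=\{x:\langle z^{k-1}-z^k,x-z^k\rangle\le0\}$$
contains $0$, and the projection onto it maps $z^{k-1}$ to $z^k$. We use these $N=mM$ half-spaces, the $n$th sweep being $C_{n,1},\dots,C_{n,m}$. The $j$th sweep, followed by the damping, maps $p_{j-1}$ to $y_j$.

**Step 4. The operators $A$ and $B_2$.** Let $A=\Lambda I$ with $\Lambda\ge1$, and consider the equation
$$\|d_j\|^2+\gamma^2\|v_j\|^2=\frac\rho2\Big(\frac{\|d_j\|^2}{\gamma\Lambda^2}+\gamma\|v_j\|^2\Big),\tag{18}$$
which does not depend on $j$. Its left side is smaller than its right side at $\gamma=\rho/4$, and is not smaller at $\gamma=\rho/2$. So it has a root $\gamma\in[\rho/4,\rho/2]$.

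Put $r_j=d_j/(\gamma\Lambda)$. The pairs $(0,0)$ and $(\Lambda y_j-r_j,r_j)$ form a monotone set provided that
$$\gamma\Lambda^2\langle d_j,y_j\rangle\ge\|d_j\|^2,\qquad\gamma\Lambda^2\langle d_i-d_j,y_i-y_j\rangle\ge\|d_i-d_j\|^2 .$$
Since $d_i-d_j=(\kappa(b_i-b_j),0)$, inequality (14) gives
$$\langle d_i-d_j,y_i-y_j\rangle\ge\kappa\|b_i-b_j\|^2\ge\|d_i-d_j\|^2 .$$
As $\gamma\ge\rho/4$, both conditions hold for large $\Lambda$. Fix such a $\Lambda$ and let $\lambda B_2$ be a maximal monotone extension of this set.

Then $(I-J_\lambda^{B_2})Ay_j=r_j$ and $F(y_j)=d_j/\gamma$. Equation (18) says precisely that the rule (1) returns $\gamma$ at $y_j$. By Step 3 and (15), the iteration started at $x_0=p_{-1}$ satisfies $x_n=p_{n-1}$ for all $n$. This sequence has period $M$ and $\|x_{n+1}-x_n\|=\sigma$, while $0\in\Gamma$. This proves Theorem 3(2). $\square$

## 6. Conclusions

With the self-adaptive rule (1), the admissible step size depends on how the equilibrium problems are processed. The threshold is $\rho_{\rm fix}(\bar\nu)$ for a fixed sweep and $\rho_{\rm var}(\bar\nu)$ for varying sweeps. Damping with $\beta=\frac12$ restores the interval $(0,4)$ in both cases.

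We have not decided convergence at the thresholds themselves, nor the exact threshold for varying sweeps with a subdifferential $B_1$ when $\frac12<\nu_0<1$, which requires $\beta>0$. The periodic example concerns the unanchored iteration and uses different equilibrium problems in different sweeps. If only the order of the same $m$ problems changes, our results place the threshold between $\rho_{\rm var}(\bar\nu)$ and $\rho_{\rm fix}(\bar\nu)$.
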